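\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\SSS}{\mathcal S}
\newcommand{\bu}{\bar u}
\newcommand{\bp}{\bar\phi}
\newcommand{\dr}{\partial_\varrho}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Boundary controllability of the Cahn--Hilliard--Navier--Stokes system]{Local controllability of the Cahn--Hilliard--Navier--Stokes system through the boundary data of the concentration}
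\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35Q35, 76D55, 93B05, 93B07, 93C20}
\keywords{Boundary controllability, wetting, Carleman estimates, boundary layers, second order conditions}

\begin{abstract}
This article concerns the Cahn--Hilliard--Navier--Stokes system with constant viscosity and mobility in a smooth bounded domain of dimension two or three. The potential may be regular or logarithmic. No control acts on the fluid, which obeys the no-slip condition on the whole boundary. We prove local exact controllability, in any time, to every smooth trajectory that stays away from the singularities of the potential. The controls are two scalars, the wetting datum and the diffusive flux, supported in an arbitrarily small open part of the boundary. For data with the same mass as the target, the wetting datum alone suffices if the interface of the target meets the control region obliquely, or if the target is a non-resonant homogeneous state at rest. For certain resonant states in a ball, it does not suffice in small time among small solutions. The linearized system need not be controllable. The proof combines a second order optimality condition, time-oscillating boundary layers and a Carleman inequality.
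\end{abstract}

\maketitle

\section{Introduction}

The Cahn--Hilliard--Navier--Stokes (CHNS) system, or model H \cite{HH}, describes two incompressible fluids separated by a thin transition layer. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a smooth bounded connected open set with outward normal $n$. For $T>0$ put $Q_T=(0,T)\times\Omega$ and $\Sigma_T=(0,T)\times\partial\Omega$. With unit mobility and constant viscosity $\gamma>0$, the system reads
\begin{equation}\label{CHNS}
\begin{cases}
u_t-\gamma\Delta u+(u\cdot\nabla)u+\nabla\pi=\mu\nabla\phi+f_s,\quad \dv u=0&\text{in }Q_T,\\
\phi_t+u\cdot\nabla\phi=\Delta\mu,\quad \mu=-\Delta\phi+F'(\phi)&\text{in }Q_T,\\
u=0,\quad \partial_n\phi=g+h_1,\quad\partial_n\mu=h_2&\text{on }\Sigma_T.
\end{cases}
\end{equation}
The unknowns are the velocity $u$, the pressure $\pi$, the concentration $\phi$ and the chemical potential $\mu$. The smooth functions $f_s$ and $g$ are given. The wetting datum $g$ comes from a wall energy linear in $\phi$ (see \cite{Cahn}), and it determines the angle at which the interface meets the wall. The potential $F$ is any $C^\infty$ function on an open interval $J$. The standard examples are
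\begin{equation}\label{pot}
(r^2-1)^2\ \text{ on }\R,\qquad
\tfrac\theta2\big((1+r)\log(1+r)+(1-r)\log(1-r)\big)+\tfrac{\theta_c}2(1-r^2)\ \text{ on }(-1,1),
\end{equation}
where $0<\theta<\theta_c$. The controls $h_1,h_2$ are supported in a nonempty open set $\Gamma\subset\partial\Omega$. The first changes the wettability of the wall, as in electrowetting. The second is a diffusive flux. If $h_2=0$, no matter crosses the boundary.

Bag, Dharmatti, Majumdar and Mitra \cite{BDMM} studied the one-dimensional analogue of \eqref{CHNS} with an interior control in the concentration equation. They proved local controllability to steady states whose concentration is a constant other than $0,\pm1$. In \cite[Section 7]{BDMM} they ask about non-constant states, higher dimensions, the logarithmic potential, and a reduced number of boundary controls. We study the question that combines these four: can the whole system \eqref{CHNS} be controlled through the boundary data of the concentration, and how many of these data are needed?

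\begin{remark}\label{rem-traj}
By a \emph{trajectory} we mean a solution $(\bu,\bp)\in C^\infty(\overline{Q_T})$ of \eqref{CHNS} with $h_1=h_2=0$ and $\bp(\overline{Q_T})\subset J$. It need not be small or stationary. A \emph{rest state} is a trajectory with $\bu=0$ and $\bp$ constant, so that $g=0$.
\end{remark}

Modulo gradients, $\mu\nabla\phi$ equals $-\dv(\nabla\phi\otimes\nabla\phi)$. Write $a\odot b=\frac12(a\otimes b+b\otimes a)$. Then the difference $y=(w,\psi)=(u-\bu,\phi-\bp)$ satisfies
\begin{equation}\label{sys}
\begin{cases}
w_t-\gamma\Delta w+2\dv(\bu\odot w+\nabla\bp\odot\nabla\psi)+\nabla\pi=f_1,\quad\dv w=0&\text{in }Q_T,\\
\psi_t+\bu\cdot\nabla\psi+w\cdot\nabla\bp-\Delta m=f_2,\quad m=-\Delta\psi+F''(\bp)\psi+f_3&\text{in }Q_T,\\
w=0,\quad\partial_n\psi=h_1,\quad\partial_nm=h_2&\text{on }\Sigma_T,\\
y(0)=y_0=(w_0,\psi_0),
\end{cases}
\end{equation}
where $f=(f_1,f_2,f_3)$ is given by
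\begin{equation}\label{N}
f=N(y):=\Big(-\dv(w\otimes w+\nabla\psi\otimes\nabla\psi),\ -w\cdot\nabla\psi,\ F'(\bp+\psi)-F'(\bp)-F''(\bp)\psi\Big).
\end{equation}
The linearized system is \eqref{sys} with $f=0$.

\begin{remark}
At a rest state the linearized velocity solves the Stokes system without any control. The linear coupling used in \cite{BDMM} is a gradient, and in dimension $d\ge2$ the pressure absorbs it. Thus the linearization loses infinitely many directions.
\end{remark}

Let $H$ and $V$ be the closures of the divergence-free fields of $C_c^\infty(\Omega)^d$ in $L^2$ and in $H^1$. Let $H^2_N=\{\psi\in H^2(\Omega):\partial_n\psi=0\}$, and set
\[
\HH=H\times L^2(\Omega),\qquad \V=V\times H^2_N,\qquad
\Y(I)=H^1(I;\HH)\cap C(\bar I;V\times H^2)\cap L^2(I;H^2\times H^4).
\]
An intersection carries the sum of the norms, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. The first result uses both controls and holds for all trajectories.

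\begin{theorem}\label{Thm-two}
Let $T>0$, let $(\bu,\bp)$ be any trajectory as in Remark \ref{rem-traj}, and let $\Gamma$ be any nonempty open subset of $\partial\Omega$. Let $\ell\in\mathbb N$ and $0<\beta<1/2$. There are $\delta_0,C>0$ with the following property. For every $y_0\in\V$ with $\|y_0\|_\V\le\delta_0$, there exist $h=(h_1,h_2)\in C_c^\ell((0,T)\times\Gamma)^2$ and a solution $y\in\Y(0,T)$ of \eqref{sys}--\eqref{N} such that
\begin{equation}\label{goal}
y(T)=0,\qquad \|h\|_{C^\ell}+\|y\|_{\Y(0,T)}\le C\|y_0\|_\V^{\beta}.
\end{equation}
\end{theorem}

If $h_2=0$, then $\int_\Omega\psi$ is conserved. Up to this constraint, one scalar control is enough in two situations.

\begin{theorem}\label{Thm-one}
Assume that the trajectory satisfies one of the following conditions.
\begin{itemize}
\item[(A)] There is $(t_*,x_*)\in(0,T)\times\Gamma$ such that $g(t_*,x_*)\ne0$ and $F'''(\bp(t_*,\cdot))$ takes both signs in every neighbourhood of $x_*$ in $\Gamma$.
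\item[(B)] It is a rest state, and $F''(\bp)\ne-(\lambda+\tilde\lambda)$ for any two distinct positive eigenvalues $\lambda,\tilde\lambda$ of $-\Delta$ with Neumann conditions.
\end{itemize}
Then, for data with $\int_\Omega\psi_0=0$, the conclusion of Theorem \ref{Thm-two} holds with $h_2=0$.
\end{theorem}

For both potentials in \eqref{pot}, $F'''(r)$ has the sign of $r$. So (A) holds if, at one point of $(0,T)\times\Gamma$, the function $\bp$ vanishes while its normal derivative and its tangential gradient do not. In words, \emph{the interface meets $\Gamma$ obliquely at some instant}. An example for the quartic potential is $\bu=0$, $\bp=\tanh(\sqrt2x_1)$, $g=\partial_n\bp$, when $\{x_1=0\}$ cuts $\Gamma$ obliquely. Condition (B) holds whenever $F''(\bp)\ge0$. For the potentials \eqref{pot} it excludes at most finitely many constants.

The third result shows that Theorem \ref{Thm-one} does not extend to all trajectories.

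\begin{theorem}\label{Thm-no}
Let $\Omega$ be a ball and $\Gamma=\partial\Omega$. Consider a rest state with $F'''(\bp)\ne0$ and $F''(\bp)=-(\lambda+\tilde\lambda)$, where $\lambda\ne\tilde\lambda$ are positive Neumann eigenvalues with radial eigenfunctions. There exist $T_0,\eta>0$ and $v_*\in H^2_N$ with mean zero such that the following holds for $0<T\le T_0$ and $\epsilon>0$. If $y$ solves \eqref{sys}--\eqref{N} with $y_0=(0,\epsilon v_*)$, $h_2=0$ and any $h_1$, and if $\|y\|_{\Y(0,T)}\le\eta$, then $y(T)\ne0$.
\end{theorem}

For the potentials \eqref{pot}, such rest states exist in every sufficiently large ball. Note also that \eqref{goal} fails for $\beta>1/2$ at any rest state. Indeed, take $\psi_0=0$ and $w_0$ a multiple of a fixed Stokes eigenfunction. Testing the velocity equation with it shows that $y(T)=0$ forces $\|w_0\|\le C\|y\|_{\Y}^2$.

The proof of Theorems \ref{Thm-two} and \ref{Thm-one} reduces an error of size $\delta$ to size $\delta^{1+\alpha}$ in time $2|\log\delta|^{-1/4}$, and then repeats this step. In one step we minimize the final error of the quadratic approximation of \eqref{sys}--\eqref{N}. The optimality conditions give an adjoint state for which a quadratic form is almost nonnegative on a subspace of moderate codimension. We test this form with wetting data that oscillate rapidly in time and travel along the wall. The mean capillary stress of the resulting boundary layer has a leading part that changes sign with the direction of travel. This forces the successive normal derivatives of the adjoint velocity to be small on the control region. A Carleman inequality then shows that the adjoint state is small everywhere, and hence that the final error is small.

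We now describe earlier work. Controllability of the Cahn--Hilliard equation alone is studied in \cite{Guz} on an interval and in \cite{HMT} on the torus. For CHNS on $\mathbb T^3$, approximate controllability by finitely many Fourier modes acting in both equations is proved in \cite{HMW}. The contact angle serves as the control in the optimal control problem of \cite{BK}. The linearized CHNS channel is stabilized in \cite{FB} with four wall inputs, two of which are velocities.

Two recent papers are closest to this one. Roy and Takahashi \cite{RT} control a liquid crystal flow to a constant equilibrium through a quadratic stress of the same form as ours. They use an interior control and the return method, and the control is read off from the equation in which it acts. That step has no counterpart for a boundary control. Huang, Liu, Zhang and Zhuo \cite{HLZZ} control the Navier--Stokes equations by one component of a force or of the boundary velocity. They combine oscillating controls with superlinear error reduction on shrinking intervals, and they pair depth moments of a boundary layer stress with normal derivatives of the adjoint velocity. Both ideas are used here. Time iterations go back to \cite{LR}; see \cite{ACU} for a superlinear one.

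Our other tools also have precedents. Second order conditions of finite index, tested with oscillating controls, are classical for ordinary differential equations \cite[Chapter 20]{AS}. For power series expansions and quadratic obstructions in PDE control, see \cite[Chapter 8]{Co} and \cite{BM}. Carleman estimates for the vorticity, and the absorption of boundary terms by parabolic regularity, appear in \cite{IPY} and \cite{Gue}.

We know of no earlier exact boundary controllability result for CHNS in which the velocity is not actuated. What is new in the method is an observability statement based on the second order condition (Theorem \ref{Thm-obs}). It requires no return trajectory and no explicit control with a prescribed effect. It also gives access to the third and fourth moments of the boundary layer, which allow us to remove $h_2$ in case (A).

Section \ref{sec-lin} contains the linear theory and Section \ref{sec-car} the Carleman inequality. Section \ref{sec-obs} treats oscillating controls and proves the observability statement. The quadratic approximation is controlled in Section \ref{sec-quad}, and Theorems \ref{Thm-two} and \ref{Thm-one} follow in Section \ref{sec-nl}. Theorem \ref{Thm-no} is proved in Section \ref{sec-no}. Section \ref{sec-rem} lists questions that remain open.

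\section{Well-posedness of the linear system}\label{sec-lin}

We consider \eqref{sys} on $I=(t_0,t_1)\subset(0,T)$, with $y(t_0)=y_0$ and a given source in
\[
\SSS(I)=L^2(I\times\Omega)^d\times L^2(I\times\Omega)\times\big(H^1(I;L^2)\cap C(\bar I;H^2)\big).
\]
All constants are independent of $I$. We freely use the variational theory of parabolic equations and elliptic regularity for the Neumann and Stokes problems \cite{LM,Tem}. For $y=(w,\psi)$ and $p=(\sigma,v)$ in $\V$, let
\begin{multline*}
\mathfrak a(t;y,p)=\int_\Omega\big(\gamma\nabla w-2\bu\odot w-2\nabla\bp\odot\nabla\psi\big):\nabla\sigma\\
+\int_\Omega(\Delta\psi-F''(\bp)\psi)\Delta v+\int_\Omega(\bu\cdot\nabla\psi+w\cdot\nabla\bp)v .
\end{multline*}
This form is bounded on $\V$ and smooth in $t$. It satisfies $\mathfrak a(t;y,y)\ge c\|y\|_\V^2-C\|y\|^2$.

\begin{theorem}\label{Thm-wp}
Let $y_0\in\V$, $f\in\SSS(I)$ and $h\in C^4(\bar I\times\partial\Omega)^2$ with $h(t_0)=0$. Then \eqref{sys} has a unique solution $y\in\Y(I)$, and
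\[
\|y\|_{\Y(I)}\le C\big(\|y_0\|_\V+\|f\|_{\SSS(I)}+\|h\|_{C^4}\big).
\]
The same holds for the scalar problem for $\psi$ obtained by deleting the term $w\cdot\nabla\bp$.
\end{theorem}

\begin{proof}
The trace theorem gives $\psi^\sharp\in C^1(\bar I;H^4)$, bounded by $C\|h\|_{C^4}$, with $\partial_n\psi^\sharp=h_1$, $-\partial_n\Delta\psi^\sharp=h_2$ and $\psi^\sharp(t_0)=0$. Replace $(\psi,m)$ by $(\psi-\psi^\sharp,m+\Delta\psi^\sharp)$. This only changes $f$ within $\SSS(I)$, so we may assume $h=0$. The problem becomes
\[
(y_t,p)+\mathfrak a(t;y,p)=\int_\Omega(f_1\cdot\sigma+f_2v+f_3\Delta v)\qquad\text{for all }p\in\V .
\]
Use the Galerkin scheme built on Stokes and Neumann eigenfunctions. Testing with $y$ gives a bound in $L^\infty(\HH)\cap L^2(\V)$, and the same estimate gives uniqueness. Next test with $y_t$. For $G=F''(\bp)\psi+f_3$, write
\[
\int_\Omega G\Delta\psi_t=\frac d{dt}\int_\Omega G\Delta\psi-\int_\Omega G_t\Delta\psi .
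\]
The other lower order terms are bounded by $C\|y\|_\V\|y_t\|$. Young's inequality gives a bound in $H^1(\HH)\cap L^\infty(\V)$. Elliptic regularity then bounds $w$ and $m$ in $L^2(H^2)$, and hence $\psi$ in $L^2(H^4)$. Continuity in time follows by interpolation.
\end{proof}

Let $D\sigma$ be the symmetric gradient of $\sigma$. The adjoint system is
\begin{equation}\label{adj}
\begin{cases}
-\sigma_t-\gamma\Delta\sigma-2(D\sigma)\bu+v\nabla\bp+\nabla\pi=0,\quad\dv\sigma=0&\text{in }I\times\Omega,\\
-v_t+\Delta^2v-F''(\bp)\Delta v-\bu\cdot\nabla v+2\dv((D\sigma)\nabla\bp)=0&\text{in }I\times\Omega,\\
\sigma=0,\quad\partial_nv=0,\quad\partial_n\Delta v=-2n\cdot(D\sigma)\nabla\bp&\text{on }I\times\partial\Omega .
\end{cases}
\end{equation}
Its variational form is $-\langle p_t,y\rangle+\mathfrak a(t;y,p)=0$ for all $y\in\V$. The constant pairs $(0,c)$ are solutions. Each $p(t_1)\in\HH$ determines a unique solution, and
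\begin{equation}\label{energy}
\|p(t)\|^2+\int_t^{t'}\|p\|_\V^2\le C\|p(t')\|^2\qquad(t_0\le t\le t'\le t_1).
\end{equation}

\begin{lemma}\label{smooth}
For every $j$ there is an integer $C_j$ such that, for $0<r<\min(1,t_1-t_0)$, the solutions of \eqref{adj}, and of \eqref{sys} with $h=0$ and smooth $f$, satisfy
\begin{align*}
\|p\|_{C^j([t_0,t_1-r]\times\overline\Omega)}&\le C_jr^{-C_j}\|p(t_1)\|,\\
\|y\|_{C^j([t_0+r,t_1]\times\overline\Omega)}&\le C_jr^{-C_j}\big(\|y(t_0)\|+\|f\|_{C^{C_j}(\bar I\times\overline\Omega)}\big).
\end{align*}
\end{lemma}

\begin{proof}
If $\chi(t)$ vanishes near $t_1$, then $\chi p$ solves the variational problem with source $-\chi'p$ and zero final datum. By difference quotients and the energy estimate, a source in $H^i(I;\V')$ that vanishes near $t_1$ produces a solution in $H^i(I;\V)\cap H^{i+1}(I;\V')$. Induction on $i$ with nested cut-offs bounds each time derivative of $p$ in $L^\infty(t_0,t_1-r;\V)$, at the cost of a power of $1/r$.

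Now regard \eqref{adj} and its time derivatives as a stationary Stokes problem for $\sigma$ and two Neumann problems, for $\Delta v$ and for $v$. Applying elliptic regularity repeatedly in this order bounds all space derivatives. For $y$, reverse time and use the problems for $w$, $m$ and $\psi$.
\end{proof}

If $h$ vanishes near $t_1$, or if $p$ is smooth up to $t_1$, integration by parts gives
\begin{equation}\label{dual}
(y(t_1),p(t_1))=(y_0,p(t_0))+\iint_{I\times\Omega}(f_1\cdot\sigma+f_2v+f_3\Delta v)+\iint_{I\times\partial\Omega}(h_2v-h_1\Delta v).
\end{equation}

\section{Carleman inequality}\label{sec-car}

\paragraph{\bf The setting of one step}
It suffices to prove Theorems \ref{Thm-two} and \ref{Thm-one} for $\ell\ge4$ and $1/3<\beta<1/2$. Fix a small geodesic disc $\Gamma_0$ with closure in $\Gamma$, and an interval $I_*=[t_*,t_{**}]\subset(0,T)$. In case (A), choose first $\Gamma_0$, then two points $x_\pm\in\Gamma_0$, then $I_*$, so that
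\begin{equation}\label{window}
|g|\ge c>0\ \text{ on }I_*\times\Gamma_0,\qquad \pm F'''(\bp(t,x_\pm))\ge c\ \text{ for }t\in I_*.
\end{equation}
For small $\delta>0$ we set
\[
\tau=|\log\delta|^{-1/4},\qquad t_1=t_0+2\tau,\qquad I=(t_0,t_1)\subset I_*,\qquad I_0=(t_0,t_0+\tau),\qquad\Sigma_0=I_0\times\Gamma_0 .
\]

\paragraph{\bf Tame and small quantities}
In Sections \ref{sec-car}--\ref{sec-nl} all objects are families, depending on $\delta$ and on other parameters such as $t_0$ and $y_0$. Bounds are required for all sufficiently small $\delta$, uniformly in the other parameters.
\begin{itemize}
\item A quantity is \emph{tame} if it is $O(\delta^{-\alpha})$ for every $\alpha>0$. A function is tame if each of its $C^j$ norms is tame.
\item A quantity is \emph{small} if it is $O(\delta^\alpha)$ for some $\alpha>0$.
\item For tame functions, $G\approx G'$ means that $\sup_{\Sigma_0}|G-G'|$ is small.
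\end{itemize}
We write $K$ for tame quantities and $\varepsilon$ for small ones, and both may change from line to line. The product of a tame and a small quantity is small. On $\Sigma_0$ we have $\|G\|_{C^j}\le C\tau^{-C}\|G\|_{C^0}^{1/2}\|G\|_{C^{2j}}^{1/2}$. Hence \emph{a relation $G\approx0$ may be differentiated in time and along the wall}. If $\|p(t_1)\|$ is tame, then $p$ is tame on $[t_0,t_0+3\tau/2]\times\overline\Omega$ by Lemma \ref{smooth}.

\paragraph{\bf Normal coordinates}
Let $\varrho=\operatorname{dist}(x,\partial\Omega)$. Near the wall write $x=x'-\varrho n(x')$ with $x'\in\partial\Omega$, and split the gradient as $\nabla=\nabla\varrho\,\dr+\nabla'$. On the wall, $\nabla'$ is the surface gradient $\nabla_\Gamma$. Put $\sigma_j=\dr^j\sigma|_{\Sigma_0}$ and $v_j=\dr^jv|_{\Sigma_0}$. The equation $\dv\sigma=0$ reads
\begin{equation}\label{div}
n(x')\cdot\dr\sigma=\operatorname{tr}\nabla'\sigma,\qquad\text{so that}\quad n\cdot\sigma_j\approx0\ \text{ if }\ \sigma_i\approx0\text{ for all }i<j.
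\end{equation}
The vorticity $\omega_{il}=\partial_l\sigma_i-\partial_i\sigma_l$ satisfies, with a smooth tensor $\mathsf A$,
\begin{equation}\label{vort}
\Delta\sigma=\dv\omega,\qquad\omega_t+\gamma\Delta\omega+\bu\cdot\nabla\omega+\mathsf A\nabla\sigma=\nabla\bp\otimes\nabla v-\nabla v\otimes\nabla\bp .
\end{equation}

\paragraph{\bf Weight function}
Every smooth bounded connected open set carries a smooth function that is positive inside, vanishes on the boundary, and whose critical points in the closure all lie in a prescribed interior ball (\cite[Lemma 1.1]{FI}, \cite[Lemma 2.68]{Co}). Enlarge $\Omega$ across $\Gamma_0$ and place the ball outside $\overline\Omega$. By restriction we obtain $\nu\in C^\infty(\overline\Omega)$ with
\[
\nabla\nu\ne0\ \text{ on }\overline\Omega,\qquad \nu\ge c\varrho\ \text{ in }\Omega,\qquad\nu=0\ \text{ on }\partial\Omega\setminus\Gamma_0 .
\]
Let $\varphi=e^{\lambda\nu}-1$. The next lemma is the usual elliptic Carleman estimate with a spectral parameter. It is proved in Appendix \ref{app}.

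\begin{lemma}\label{ell}
There are $\lambda,s_0,C>0$ such that, for $s\ge s_0$, $G\in C^\infty(\overline\Omega;\mathbb C)$ and $z\in\mathbb C$ with $|\re z|\le|\im z|$,
\[
\int_\Omega e^{2s\varphi}(s^3|G|^2+s|\nabla G|^2)\le C\int_\Omega e^{2s\varphi}|(\Delta-z)G|^2+Cs^3(1+|z|)\int_{\partial\Omega}e^{2s\varphi}(|G|^2+|\nabla G|^2).
\]
\end{lemma}

Let $|G|_4$ denote the sum of the absolute values of all space-time derivatives of $G$ of order at most $4$.

\begin{theorem}[\textbf{Carleman estimate for the adjoint system}]\label{Thm-car}
There are $s_1,C>0$, independent of $I_0$, such that for $s\ge s_1$, $\rho\in C_c^\infty(I_0)$ and every solution $p$ of \eqref{adj},
\begin{equation}\label{car}
s^3\iint_{I_0\times\Omega}\rho^2e^{2s\varphi}(|p|^2+|\omega|^2)\le C\iint_{I_0\times\Omega}|\rho'|^2e^{2s\varphi}(|v|^2+|\omega|^2)+Cs^3\iint_{I_0\times\partial\Omega}e^{2s\varphi}|\rho p|_4^2 .
\end{equation}
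\end{theorem}

\begin{proof}
Take the Fourier transform in time, with dual variable $\varsigma$. Apply Lemma \ref{ell} to $\widehat{\rho\omega}$ with $z=-i\varsigma/\gamma$, and to $\widehat{\rho\sigma}$ and $\widehat{\rho v}$ with $z=0$. Next choose $z$ with $z^2=i\varsigma$. Then $|\re z|=|\im z|$ and $\Delta^2-i\varsigma=(\Delta-z)(\Delta+z)$. So the lemma applies, with parameter $\pm z$, to the two functions $(\Delta\pm z)\widehat{\rho v}$, whose average is $\Delta\widehat{\rho v}$.

Add these estimates and use Plancherel's identity. The quantity
\[
\mathcal I=\iint\rho^2e^{2s\varphi}\Big(s^3(|p|^2+|\omega|^2+|\Delta v|^2)+s(|\nabla p|^2+|\nabla\omega|^2)\Big)
\]
is then bounded by the right-hand side of \eqref{car} plus
\[
C\iint\rho^2e^{2s\varphi}\big(|\Delta\sigma|^2+|\Delta v|^2+|\omega_t+\gamma\Delta\omega|^2+|v_t-\Delta^2v|^2\big).
\]
We have $2\dv((D\sigma)\nabla\bp)=\Delta\sigma\cdot\nabla\bp+2D\sigma:\nabla^2\bp$. By \eqref{adj} and \eqref{vort}, the last bracket is therefore at most $C(|\nabla p|^2+|\nabla\omega|^2+|\Delta v|^2)$. The extra term is at most $C\mathcal I/s$ and is absorbed.
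\end{proof}

\begin{proposition}\label{cauchy}
Let $p$ solve \eqref{adj} with $\|p(t_1)\|$ tame. Assume that $\sigma_1\approx0$, $\sigma_2\approx0$, $v\approx0$ and $\Delta v\approx0$. Then $\|p(t_0)\|$ is small.
\end{proposition}

\begin{proof}
\textbf{Step 1. All derivatives of $p$ are small on $\Sigma_0$.}
The hypotheses and the boundary conditions give $\sigma_i\approx0$ for $i\le2$ and $v_i\approx0$ for $i\le3$. Suppose that $\sigma_i\approx0$ for $i\le j$ and $v_i\approx0$ for $i\le j+1$, where $j\ge2$. Applying $\dr^{j-2}$ to the equation for $v$ gives $v_{j+2}\approx0$. Applying it to the second equation in \eqref{vort} gives $\sigma_{j+1}\otimes n-n\otimes\sigma_{j+1}\approx0$. With \eqref{div} we obtain $\sigma_{j+1}\approx0$. By induction, $\sup_{\Sigma_0}|p|_4$ is small.

\smallskip\noindent\textbf{Step 2. An upper bound.}
Take $s=b|\log\delta|$, with $b>0$ fixed so that $e^{s\max\varphi}\sup_{\Sigma_0}|p|_4$ is still small. Then $\tau=b^{1/4}s^{-1/4}$. Let
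\[
\vartheta=\frac{t-t_0}\tau-\frac12,\qquad\rho_0=\exp\big(-16(1+\max\varphi)s\vartheta^2\big),\qquad\rho=\chi(\vartheta)\rho_0,
\]
where $\chi\in C_c^\infty(-\frac12,\frac12)$ equals $1$ on $[-\frac13,\frac13]$. For $|\vartheta|\ge\frac14$ we have $\rho_0e^{s\varphi}\le e^{-s}=\delta^b$.

Let $M=\max_{\bar I_0}\rho_0\|p\|$, attained at $\hat t$. By \eqref{energy}, $\|p(t_0)\|\le C\|p(t_0+\tau/2)\|\le CM$. So it suffices to show that $M$ is small. This is clear if $|\vartheta(\hat t)|\ge\frac14$, and we assume the opposite.

Put $r=\tau/s$. On subintervals of $I_0$ of length $r$, the function $\rho_0$ varies by a bounded factor. For $|\vartheta|\le\frac13$, Lemma \ref{smooth} therefore gives
\[
|\rho p|_4(t,x)\le Cs^C\rho_0(t)\|p(t+r)\|\le Cs^CM .
\]
Now consider the right-hand side of \eqref{car}. The contributions of $\{|\vartheta|\ge\frac13\}$ and of $\Sigma_0$ are small. For $|\vartheta|\le\frac13$ we have $|\rho'|^2\le Cs^{5/2}\rho^2$, so the rest of the first integral is absorbed. On $\partial\Omega\setminus\Gamma_0$ we have $\varphi=0$. Hence
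\begin{equation}\label{up}
\iint\rho^2e^{2s\varphi}|p|^2\le Cs^CM^2+\varepsilon .
\end{equation}

\smallskip\noindent\textbf{Step 3. A lower bound.}
On $\hat I=(\hat t,\hat t+r)$ we have $\rho=\rho_0$. By \eqref{energy} and the choice of $\hat t$,
\[
c\|p(\hat t)\|\le\|p(t)\|\le C\|p(\hat t)\|\quad(t\in\hat I),\qquad\int_{\hat I}\|p\|_{H^1}^2\le C\|p(\hat t)\|^2 .
\]
For small $l>0$, the trace inequality on the level sets of $\varrho$ gives $\int_{\varrho<l}|p|^2\le Cl\|p\|\|p\|_{H^1}$. Thus
\[
\int_{\hat I}\int_{\varrho\ge l}|p|^2\ge(cr-Cl\sqrt r)\|p(\hat t)\|^2 .
\]
Take for $l$ a sufficiently small fixed multiple of $\sqrt r$. On $\{\varrho\ge l\}$ we then have $s\varphi\ge cs\sqrt r\ge cs^{3/8}$. So the left-hand side of \eqref{up} is at least $cr\exp(cs^{3/8})M^2$. This factor exceeds every power of $s$ as $\delta\to0$, and hence $M$ is small.
\end{proof}

\section{Oscillating controls and observability}\label{sec-obs}

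Let $\U$ be the closure of $C_c^\infty(\Sigma_0;\R)$ in $H^{\ell+2}(\R\times\partial\Omega)$. It embeds compactly in $C^\ell$, with a uniform constant. For $h\in\U^2$, let $y^h=(w,\psi)$ solve \eqref{sys} on $I$ with $y_0=0$ and $f=0$. Throughout this section $p=(\sigma,v)$ solves \eqref{adj} with $\|p(t_1)\|\le1$, and
\begin{equation}\label{Q}
\mathcal Q_p(h)=\iint_{I\times\Omega}\Big((w\otimes w+\nabla\psi\otimes\nabla\psi):\nabla\sigma+\psi\,w\cdot\nabla v+\tfrac12F'''(\bp)\psi^2\Delta v\Big).
\end{equation}
We say that $p$ satisfies the \emph{second order condition} if there are a small $\kappa$ and a subspace $\mathcal W\subset\U$ of tame codimension such that
\begin{equation}\label{SO}
\mathcal Q_p(h_1,0)\ge-\kappa\|h_1\|_\U^2\qquad\text{for all }h_1\in\mathcal W .
\end{equation}

\begin{theorem}[\textbf{Observability}]\label{Thm-obs}
Assume the second order condition and $\Delta v\approx0$.
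\begin{itemize}
\item[(i)] If $v\approx0$, then $\|p(t_0)\|$ is small.
\item[(ii)] If {\rm(A)} or {\rm(B)} holds, then $\|p(t_0)-(0,c_p)\|$ is small for some real number $c_p$.
\end{itemize}
\end{theorem}

\subsection{The boundary layer}
Let $\zeta_1=e^{-i\pi/8}$ and $\zeta_2=i\zeta_1$. Both have positive real part. The profile
\[
\Psi(Y)=e^{-\zeta_1Y}-ie^{-\zeta_2Y}
\]
satisfies $i\Psi+\Psi''''=0$ and $\Psi'''(0)=0$. We need its moments
\[
M_j=\int_0^\infty\frac{Y^{j-1}}{(j-1)!}\,\overline\Psi\,\Psi'\,dY,\qquad j\ge1 .
\]
Put $\mathsf c=\cos\frac\pi8$ and $\mathsf s=\sin\frac\pi8$. Since $\Psi'=-\zeta_1(e^{-\zeta_1Y}+e^{-\zeta_2Y})$ and $\bar\zeta_1+\zeta_2=2\mathsf ce^{i\pi/4}$,
\[
M_j=-\zeta_1\Big(i(2\mathsf s)^{-j}+(2\mathsf c)^{-j}\big(1+e^{-ij\pi/4}+ie^{ij\pi/4}\big)\Big).
\]
As $(\mathsf c/\mathsf s)^{j+1}\ge(1+\sqrt2)^2>3$, it follows that
\begin{equation}\label{mom}
\im M_j=-\frac{\mathsf c}{(2\mathsf s)^j}+\frac{\mathsf s}{(2\mathsf c)^j}\Big(1-2\cos\frac{(j+1)\pi}4\Big)<0 .
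\end{equation}

Let $a\in C_c^\infty(\Sigma_0;\mathbb C)$. We write $[a]=\|a\|_{C^{j_0}}$, where $j_0$ is a large integer depending only on $\ell$. A \emph{profile} is a finite sum of terms $A(t,x')Y^le^{-\zeta Y}$ with $l\ge0$ and $\zeta\in\{\zeta_1,\zeta_2\}$, where $A$ is the image of $a$ under a linear differential operator with smooth coefficients. Let $\chi_0(\varrho)$ be a cut-off supported in the collar of normal coordinates and equal to $1$ near $0$.

\begin{lemma}\label{layer}
There are profiles $\Theta_0=a\Psi,\Theta_1,\dots,\Theta_{21}$ with the following property. For $k\ge1$ set
\[
\Theta=\chi_0(\varrho)\sum_{l=0}^{21}k^{-l}\Theta_l(t,x',k\varrho),\qquad h^{k,a}=\big(\partial_n\re(e^{ik^4t}\Theta),\,0\big).
\]
Then $(w,\psi)=y^{h^{k,a}}$ satisfies
\begin{equation}\label{rem}
\|w\|_{L^2(I\times\Omega)}+\|\psi-\re(e^{ik^4t}\Theta)\|_{L^2(I;H^1)}\le Ck^{-5/2}[a].
\end{equation}
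\end{lemma}

\begin{proof}
\textbf{Step 1. The profiles.}
Apply $\mathcal P=\partial_t+\bu\cdot\nabla+\Delta^2-\Delta(F''(\bp)\,\cdot\,)$ to $e^{ik^4t}U(t,x',k\varrho)$, and expand the coefficients in powers of $\varrho=Y/k$. The result is
\[
k^4e^{ik^4t}\big(i+\partial_Y^4+k^{-1}\mathcal P_1+k^{-2}\mathcal P_2+\cdots\big)U,
\]
where each $\mathcal P_l$ maps profiles to profiles. Likewise, $\partial_n(-\Delta+F''(\bp))$ becomes $k^3(\partial_Y^3+k^{-1}\mathcal B_1+\cdots)$ at $Y=0$. At order $l\ge1$ we must solve
\[
(i+\partial_Y^4)\Theta_l=G_l,\qquad\partial_Y^3\Theta_l|_{Y=0}=g_l,
\]
where the profile $G_l$ and the function $g_l$ depend linearly on $\Theta_0,\dots,\Theta_{l-1}$. Undetermined coefficients give a profile that solves the equation. Adding a multiple of $e^{-\zeta_1Y}$ adjusts the boundary value.

The residuals of $e^{ik^4t}\Theta$ in the equation and in the flux condition are then $e^{ik^4t}$ times functions of size $O(k^{-18}[a])$ and $O(k^{-19}[a])$, respectively. Their derivatives in $(t,x')$ of order at most $5$ obey the same bounds. The errors due to $\chi_0$ are exponentially small in $k$.

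\smallskip\noindent\textbf{Step 2. The remainder.}
Work with the complex control $(\partial_n(e^{ik^4t}\Theta),0)$ and take real parts at the end. The remainder $y^r=(w,\psi-e^{ik^4t}\Theta)$ solves \eqref{sys} with $y_0=0$, $h_1=0$, $f_3=0$ and
\[
f_1=-2e^{ik^4t}\dv(\nabla\bp\odot\nabla\Theta),\qquad\|f_1\|_{L^2}\le Ck^{3/2}[a],\qquad\|f_2\|_{L^2}+\|h_2\|_{C^4}\le Ck^{-3}[a].
\]
These data vanish near $t_0$, and they obey the same bounds after $\partial_t-ik^4$ is applied. By difference quotients, $(\partial_t-ik^4)y^r$ solves \eqref{sys} with these new data and with an additional source that comes from the time derivatives of the coefficients. That source is bounded in $\SSS(I)$ by $C\|y^r\|_\Y$. Two applications of Theorem \ref{Thm-wp} give
\[
k^4\|y^r\|_{L^2(I\times\Omega)}\le\|\partial_ty^r\|_{L^2(I\times\Omega)}+\|(\partial_t-ik^4)y^r\|_{L^2(I\times\Omega)}\le Ck^{3/2}[a].
\]
This is the bound for $w$. The scalar case of Theorem \ref{Thm-wp}, with source $f_2-w\cdot\nabla\bp$, gives the other bound.
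\end{proof}

\begin{lemma}\label{expand}
Let $1\le j\le4$. Assume that $\Delta v\approx0$ and that $\sigma_i\approx0$ for $i<j$. If $j=4$, assume also that $\nabla v\approx0$. Then, for all $k\ge1$ and all $a$,
\begin{equation}\label{exp}
\Big|2k^{j-1}\mathcal Q_p(h^{k,a})-\iint_{\Sigma_0}\Big((\im M_j)\,\sigma_j\cdot\im(\bar a\nabla_\Gamma a)+b_j|a|^2\Big)\Big|\le(Kk^{-1}+\varepsilon k^4)[a]^2 .
\end{equation}
Here $K$ and $\varepsilon$ do not depend on $k$ or $a$. With real constants $c_j$ and $c_*=\frac14\int_0^\infty Y^2|\Psi|^2\,dY>0$,
\[
b_j=c_j\dv_\Gamma\sigma_j\quad(j\le3),\qquad b_4=c_4\dv_\Gamma\sigma_4+c_*F'''(\bp)\dr^2\Delta v .
\]
\end{lemma}

\begin{proof}
Normalize $[a]=1$. We must compute $\mathcal Q_p$ up to an error $Kk^{-j}+\varepsilon k$. On the support of $\Theta$, Taylor's formula and \eqref{div} give
\begin{equation}\label{taylor}
\begin{gathered}
\dr\sigma=\frac{\varrho^{j-1}}{(j-1)!}\sigma_j+O(K\varrho^j+\varepsilon),\qquad\nabla'\sigma=O(K\varrho^j+\varepsilon),\\
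\nabla\varrho\cdot\dr\sigma=-\frac{\varrho^j}{j!}\dv_\Gamma\sigma_j+O(K\varrho^{j+1}+\varepsilon).
\end{gathered}
\end{equation}
Also $\Delta v=O(K\varrho+\varepsilon)$. If $j\ge2$, the last boundary condition in \eqref{adj} gives $\dr\Delta v\approx0$, and so
\begin{equation}\label{taylor2}
\Delta v=\tfrac12\varrho^2(\dr^2\Delta v)|_{\Sigma_0}+O(K\varrho^3+\varepsilon).
\end{equation}
If $j=4$, then $\nabla v=O(K\varrho+\varepsilon)$.

\smallskip\noindent\textbf{Step 1. Terms containing the remainder.}
After time $t_0+\tau$, both $\Theta$ and the control vanish. By \eqref{rem}, $\|y(t)\|\le Kk^{-5/2}$ at some $t\in(t_0+\tau,t_0+5\tau/4)$. By Lemma \ref{smooth}, $y=O(Kk^{-5/2})$ in $C^1$ on $[t_0+3\tau/2,t_1]\times\overline\Omega$. By \eqref{energy}, this interval contributes $O(Kk^{-5})$ to \eqref{Q}.

Before time $t_0+3\tau/2$, the function $p$ is tame. There the terms quadratic in the remainder are $O(Kk^{-5})$. For the mixed terms, use \eqref{rem} together with
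\[
\|\varrho^l\Theta\|+k^{-1}\|\varrho^l\nabla\Theta\|\le Ck^{-l-1/2}.
\]
Up to $\varepsilon$, the mixed term with $\nabla\sigma$ is $O(Kk^{-j-1})$ and the one with $\Delta v$ is $O(Kk^{-4})$. The one with $\nabla v$ is $O(Kk^{-3})$ in general and $O(Kk^{-4})$ if $j=4$. So we may replace $(w,\psi)$ by $(0,\re(e^{ik^4t}\Theta))$ in \eqref{Q}.

\smallskip\noindent\textbf{Step 2. The mean stress.}
The terms with a factor $e^{\pm2ik^4t}$ are $O(Kk^{-7})$, by two integrations by parts in time. What remains of $2\mathcal Q_p$ is
\begin{equation}\label{mean}
\iint\re(\nabla\overline\Theta\otimes\nabla\Theta):\nabla\sigma+\frac12\iint F'''(\bp)|\Theta|^2\Delta v .
\end{equation}
The volume element is $(1+O(\varrho))\,d\varrho\,dx'$. Moreover $\Theta=a\Psi(k\varrho)+O(k^{-1}e^{-ck\varrho})$ and
\[
\dr\Theta=ka\Psi'(k\varrho)+O(e^{-ck\varrho}),\qquad\nabla'\Theta=\Psi(k\varrho)\nabla_\Gamma a+O(k^{-1}e^{-ck\varrho}).
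\]
The first integrand in \eqref{mean} equals
\[
|\dr\Theta|^2\,\nabla\varrho\cdot\dr\sigma+\re(\dr\overline\Theta\,\nabla'\Theta)\cdot\dr\sigma+O\big(|\nabla\Theta||\nabla'\Theta||\nabla'\sigma|\big).
\]
By \eqref{taylor}, its integral is, up to $Kk^{-j}+\varepsilon k$,
\[
k^{1-j}\iint_{\Sigma_0}\Big(-|a|^2\dv_\Gamma\sigma_j\int_0^\infty\frac{Y^j}{j!}|\Psi'|^2\,dY+\sigma_j\cdot\re(\overline{M_j}\,\bar a\nabla_\Gamma a)\Big).
\]
Now $\re(\overline{M_j}\bar a\nabla_\Gamma a)=\frac12(\re M_j)\nabla_\Gamma|a|^2+(\im M_j)\im(\bar a\nabla_\Gamma a)$. We integrate the first part by parts on the wall, using $n\cdot\sigma_j\approx0$. This gives the terms of \eqref{exp} that contain $\sigma_j$.

The second term in \eqref{mean} is $O(Kk^{-2}+\varepsilon)$ if $j=1$. If $j\ge2$, then by \eqref{taylor2} it equals
\[
c_*k^{-3}\iint_{\Sigma_0}F'''(\bp)\,\dr^2\Delta v\,|a|^2+O(Kk^{-4}+\varepsilon).
\]
This is an admissible error if $j\le3$, and it gives the last term of $b_4$ if $j=4$.
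\end{proof}

\begin{lemma}\label{index}
Assume the hypotheses of Lemma \ref{expand} and the second order condition. Then $\sigma_j\approx0$, and $b_j\ge-\varepsilon$ on $\Sigma_0$ for some small $\varepsilon$.
\end{lemma}

\begin{proof}
The map $a\mapsto h^{k,a}$ is $\R$-linear, and $\|h^{k,a}\|_{\U^2}\le Ck^{4\ell+9}[a]$. Take $k=\delta^{-b}$ with $b>0$ fixed and small enough. By \eqref{SO} and \eqref{exp}, there are a small $\varepsilon_1$ and a tame integer $n_0$ such that
\begin{equation}\label{ineq}
\iint_{\Sigma_0}\Big((\im M_j)\,\sigma_j\cdot\im(\bar a\nabla_\Gamma a)+b_j|a|^2\Big)\ge-\varepsilon_1[a]^2
\end{equation}
for all $a$ in a real subspace of codimension at most $n_0$.

Let $r$ be a positive power of $\delta$ with $\varepsilon_1\le r^{2j_0+5}$. Fix $P\in\Sigma_0$ and $\xi\in\R^d$ with $|\xi|\le1/r$. Since $r\le\tau$, the part of $\Sigma_0$ within distance $r$ of $P$ contains $n_0+1$ disjoint balls of radius $cr/(n_0+1)$. Place a rescaled bump function in each. By counting dimensions, some real combination $\chi$ of these bumps has $\|\chi\|_{L^2}=1$ and makes $a=\chi e^{i\xi\cdot x}$ admissible in \eqref{ineq}.

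For this $a$ we have $[a]^2\le Kr^{-2j_0-4}$, and $\im(\bar a\nabla_\Gamma a)$ is $\chi^2$ times the tangential part of $\xi$. Let $\sigma_j^{\rm tan}$ be the tangential part of $\sigma_j$. Since $\sigma_j$ and $b_j$ are tame, \eqref{ineq} yields
\[
(\im M_j)\,\sigma_j^{\rm tan}(P)\cdot\xi+b_j(P)\ge-Kr(1+|\xi|).
\]
The choice $\xi=0$ gives $b_j(P)\ge-Kr$. Next minimize over $|\xi|=1/r$. By \eqref{mom}, this gives $|\sigma_j^{\rm tan}(P)|\le Kr$. The normal part of $\sigma_j$ is small by \eqref{div}.
\end{proof}

\subsection{Proof of Theorem \ref{Thm-obs}}
Lemma \ref{index}, applied with $j=1,2,3$ in turn, gives $\sigma_1\approx\sigma_2\approx\sigma_3\approx0$. Part (i) now follows from Proposition \ref{cauchy}. For (ii) it suffices to find a tame number $c_p$ with $v\approx c_p$, because Proposition \ref{cauchy} then applies to $p-(0,c_p)$.

\smallskip\noindent\textbf{Case (A).}
The second equation in \eqref{vort} gives $\nabla\bp\otimes\nabla v-\nabla v\otimes\nabla\bp\approx0$. Apply this matrix to $n$. Since $\partial_nv=0$ and $\partial_n\bp=g$, we get $g\nabla v\approx0$. Hence $\nabla v\approx0$ by \eqref{window}.

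Lemma \ref{index} therefore applies with $j=4$. It gives $\sigma_4\approx0$, and then $F'''(\bp)\dr^2\Delta v\ge-\varepsilon$ on $\Sigma_0$. As $\Delta v\approx0$ and $\dr\Delta v\approx0$, the equation for $v$ shows that $\dr^2\Delta v\approx\Delta^2v\approx v_t$. By \eqref{window},
\[
v_t(t,x_+)\ge-\varepsilon,\qquad v_t(t,x_-)\le\varepsilon\qquad(t\in I_0).
\]
But $\nabla_\Gamma v_t\approx0$ and $\Gamma_0$ is a disc. Hence $v_t\approx0$. Together with $\nabla_\Gamma v\approx0$, this gives $v\approx c_p:=v(t_0,x_+)$.

\smallskip\noindent\textbf{Case (B).}
Here the equation for $v$ decouples. Let $\lambda_1<\lambda_2<\cdots$ be the distinct positive Neumann eigenvalues, and let $\Lambda_i=\lambda_i^2+F''(\bp)\lambda_i$. By (B), the $\Lambda_i$ are pairwise distinct. Let $c_p$ be the mean of $v(t_1)$, and let $v^i$ be its projection on the $i$-th eigenspace. Then
\[
v(t)-c_p=\sum_ie^{-\Lambda_i(t_1-t)}v^i,\qquad\|v^i\|_{L^\infty}\le C\lambda_i .
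\]
Set $\Lambda=|\log\delta|/\tau=|\log\delta|^{5/4}$. By Weyl's law, the number $n_1$ of indices with $\Lambda_i\le\Lambda$ is at most $C\Lambda^{3/4}=C|\log\delta|^{15/16}$. So $\Lambda^{Cn_1}$ is tame for every fixed $C$.

Let $q$ be the polynomial of degree less than $n_1$ with $q(\Lambda_i)=-1/\lambda_i$ whenever $\Lambda_i\le\Lambda$. We claim that its coefficients are tame. For some fixed $r_0\in(0,1)$, there is a bounded holomorphic function $\Phi$ on the $2r_0$-neighbourhood of $\{\Lambda_i\}_{i\ge1}$ with $\Phi(\Lambda_i)=-1/\lambda_i$. Indeed, near all but finitely many $\Lambda_i$ take
\[
\Phi(z)=\Big(\tfrac12F''(\bp)-\sqrt{z+\tfrac14F''(\bp)^2}\Big)^{-1},
\]
and take constants near the others. Use Cauchy's formula on the boundary of the $r_0$-neighbourhood of the interpolation nodes. It bounds the divided differences of $\Phi$ by $Cn_1r_0^{-n_1}$. Newton's formula then bounds the coefficients of $q$ by $\Lambda^{Cn_1}$, as claimed.

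In $v-c_p-q(\partial_t)\Delta v$ the modes with $\Lambda_i\le\Lambda$ cancel. For $t\in I_0$ we have $t_1-t\ge\tau$, and so
\[
|v-c_p-q(\partial_t)\Delta v|\le K\sum_{\Lambda_i>\Lambda}\Lambda_i^{n_1}e^{-\Lambda_i\tau}
\le Ke^{-\Lambda\tau/2}(n_1+1)!\Big(\frac2\tau\Big)^{n_1+1}\sum_{\Lambda_i>\Lambda}\frac1{\Lambda_i}\le K\delta^{1/2}.
\]
The last series converges because $d<4$.

Finally, fix $x\in\Gamma_0$. The function $t\mapsto\Delta v(t,x)$ is holomorphic and bounded by $K$ within complex distance $\tau/2$ of $I_0$, and it is small on $I_0$. After rescaling by $\tau$, the two-constants theorem shows that it is bounded by some small $\varepsilon$ within distance $\tau/4$. Cauchy's estimates give $|\partial_t^l\Delta v|\le l!\,(4/\tau)^l\varepsilon$ on $\Sigma_0$ for all $l$. Thus $q(\partial_t)\Delta v$ is small on $\Sigma_0$, and $v\approx c_p$. \qed

\section{Controllability of the quadratic approximation}\label{sec-quad}

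Let $B$ be the symmetric bilinear map with
\[
B(y,y)=\big(-\dv(w\otimes w+\nabla\psi\otimes\nabla\psi),\ -w\cdot\nabla\psi,\ \tfrac12F'''(\bp)\psi^2\big).
\]

\begin{lemma}\label{nonlin}
There are $C,\eta_0>0$, independent of the time interval, such that $\|B(y,\tilde y)\|_\SSS\le C\|y\|_\Y\|\tilde y\|_\Y$. If $\|y\|_\Y,\|\tilde y\|_\Y\le\eta_0$, then also
\[
\|N(y)-B(y,y)\|_\SSS\le C\|y\|_\Y^3,\qquad\|N(y)-N(\tilde y)\|_\SSS\le C(\|y\|_\Y+\|\tilde y\|_\Y)\|y-\tilde y\|_\Y .
\]
\end{lemma}

\begin{proof}
Since $H^2\subset L^\infty$, the functions $w$ and $\nabla\psi$ lie in $L^2(L^\infty)$. The functions $\nabla w$, $\nabla\psi$ and $\nabla^2\psi$ lie in $L^\infty(L^2)$. This handles the first two components. For small $\eta_0$, the function $\bp+\psi$ stays in a compact subset of $J$, and the third component of $N(y)$ is $\frac12F'''(\bp)\psi^2+\psi^3G(\bp,\psi)$ with $G$ smooth. The estimates follow because $H^1(L^2)\cap C(H^2)$ is an algebra on which composition with $G$ is locally Lipschitz.
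\end{proof}

The next lemma takes the place of the usual duality between controllability and observability.

\begin{lemma}\label{abstract}
Let $X$ be a real Hilbert space and $E$ a finite-dimensional Euclidean space. Let $\mathbf L:X\to E$ be bounded and linear. Let $\mathbf Q:X\times X\to E$ be bounded, symmetric and bilinear, with $h\mapsto\mathbf Q(h,h)$ weakly sequentially continuous. For $z_0\in E$ and $\kappa>0$, there exist $h'\in X$ and $h''\in\ker\mathbf L$ with
\[
\kappa\|h'\|_X+\kappa\|h''\|_X^2\le|z_0|
\]
such that either $z=z_0+\mathbf Lh'+\mathbf Q(h'',h'')$ vanishes, or $p_1=z/|z|$ satisfies:
\begin{itemize}
\item[(a)] $|z|\le(z_0,p_1)$;
\item[(b)] $|(\mathbf Lh,p_1)|\le\kappa\|h\|_X$ for all $h\in X$;
\item[(c)] $(\mathbf Q(h,h),p_1)\ge-\kappa\|h\|_X^2$ for all $h$ in a subspace of codimension at most $2\dim E+1$.
\end{itemize}
\end{lemma}

\begin{proof}
The functional
\[
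\mathcal J(h',h'')=|z_0+\mathbf Lh'+\mathbf Q(h'',h'')|+\kappa\|h'\|_X+\kappa\|h''\|_X^2
\]
is coercive and weakly sequentially lower semicontinuous on $X\times\ker\mathbf L$. Take a minimizer. Comparison with $(0,0)$ gives the bound. Suppose that $z\ne0$.

The derivative of $\mathcal J(rh',\sqrt rh'')$ at $r=1$ vanishes. This gives $(z-z_0,p_1)\le0$, which is (a). Varying $h'$ in the directions $\pm h$ gives (b). Finally, let $\mathbf Lh=0$, $\mathbf Q(h'',h)=0$ and $h\perp h''$. Then
\[
\mathcal J(h',h''+\sqrt rh)-\mathcal J(h',h'')=|z+r\mathbf Q(h,h)|-|z|+r\kappa\|h\|_X^2 .
\]
The right derivative at $r=0$ is nonnegative, which is (c).
\end{proof}

For Theorem \ref{Thm-two} we take $X=\U^2$. For Theorem \ref{Thm-one} we take $X=\U\times\{0\}$, and all initial data are assumed to satisfy $\int_\Omega\psi_0=0$. We use three final states of \eqref{sys} on $I$:
\begin{itemize}
\item $z_0$, for the initial datum $y_0$ with $f=0$ and $h=0$;
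\item $\mathbf Lh=y^h(t_1)$;
\item $\mathbf Q(h,\tilde h)$, for the source $B(y^h,y^{\tilde h})$ with zero initial and boundary data.
\end{itemize}
By \eqref{dual},
\begin{equation}\label{pair}
\begin{gathered}
(z_0,p(t_1))=(y_0,p(t_0)),\qquad(\mathbf Q(h,h),p(t_1))=\mathcal Q_p(h),\\
(\mathbf Lh,p(t_1))=\iint_{\Sigma_0}(h_2v-h_1\Delta v).
\end{gathered}
\end{equation}

\begin{proposition}\label{quad}
There are $\alpha,C>0$ such that, for small $\delta$ and $\|y_0\|_\V\le\delta$, some $h',h''\in X$ satisfy
\[
\|h'\|_X+\|h''\|_X^2\le C\delta^{2\beta},\qquad\|z_0+\mathbf L(h'+h'')+\mathbf Q(h'',h'')\|_\V\le C\delta^{1+\alpha}.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1. Reduction to a space of tame dimension.}
The controls vanish after time $t_0+\tau$. Apply Lemma \ref{smooth} first to the free solution and to $y^h$, and then to the problem defining $\mathbf Q$ on $(t_0+3\tau/2,t_1)$. It shows that
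\[
\mathcal K=\{z_0+\mathbf Lh+\mathbf Q(\tilde h,\tilde h):\ \|h\|_X\le1,\ \|\tilde h\|_X\le1\}
\]
has a tame bound in every $H^j(\Omega)$.

Extend the elements of $\mathcal K$ to periodic functions on a cube containing $\overline\Omega$, by an operator that is bounded on every $H^j$. Truncating their Fourier series at frequency $R$ produces an $L^2$ error at most $C_jR^{-j}\delta^{-1}$. So the least integer $R$ for which the error is at most $\delta^2$ is $O(\delta^{-3/j})$ for every $j$, and hence tame. Let $E$ be the orthogonal projection on $\HH$ of the corresponding space of trigonometric polynomials, restricted to $\Omega$. Let $\Pi$ be the orthogonal projection on $E$. Then $\dim E$ is tame, and $\|Z-\Pi Z\|\le\delta^2$ for $Z\in\mathcal K$.

\smallskip\noindent\textbf{Step 2. Minimization.}
Apply Lemma \ref{abstract} to $\Pi z_0$, $\Pi\mathbf L$ and $\Pi\mathbf Q$, with $\kappa=\delta^{1-2\beta}$. Weak continuity holds because $\U$ embeds compactly in $C^4$. Since $\|z_0\|\le C\delta$, we obtain $h',h''$ with the stated bounds. The state $Z=z_0+\mathbf L(h'+h'')+\mathbf Q(h'',h'')$ lies in $\mathcal K$, and $\Pi Z=z$ because $\Pi\mathbf Lh''=0$.

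Suppose that $z\ne0$, and let $p$ solve \eqref{adj} with $p(t_1)=p_1$. As $p_1\in E$, we may drop $\Pi$ in (a)--(c). By (c) and \eqref{pair}, $p$ satisfies the second order condition. In (b), take $h_2=0$ and let $h_1$ be a nonnegative bump of integral one, supported within distance $r\le\tau$ of a given point of $\Sigma_0$. This gives
\[
\sup_{\Sigma_0}|\Delta v|\le Kr+C\kappa r^{-\ell-4}.
\]
The choice $r=\kappa^{1/(\ell+5)}$ shows that $\Delta v\approx0$. If $X=\U^2$, the same argument with $h_2$ gives $v\approx0$. Theorem \ref{Thm-obs} and (a) now yield
\[
|z|\le(y_0,p(t_0))\le\varepsilon\delta .
\]
In the case of one control we used that $y_0$ is orthogonal to $(0,c_p)$.

Thus $\|Z\|\le C\delta^{1+2\alpha}$ for some $\alpha>0$, whether or not $z=0$. The inequality $\|Z\|_{H^2}\le C\|Z\|^{1-2/j}\|Z\|_{H^j}^{2/j}$, with $j$ large, completes the proof.
\end{proof}

\section{Local controllability of the nonlinear system}\label{sec-nl}

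By Theorem \ref{Thm-wp}, Lemma \ref{nonlin} and the contraction principle, the following holds on every subinterval $I$ of $(0,T)$, with uniform constants. If $h(t_0)=0$ and $\|y_0\|_\V+\|h\|_{C^4}$ is small enough, then \eqref{sys}--\eqref{N} has a solution with
\begin{equation}\label{local}
\|y\|_{\Y(I)}\le C(\|y_0\|_\V+\|h\|_{C^4}).
\end{equation}

\begin{proposition}\label{step}
There are $\alpha_0,\delta_*,C>0$ with the following property. Let $\delta\le\delta_*$, $I=(t_0,t_0+2|\log\delta|^{-1/4})\subset I_*$ and $\|y_0\|_\V\le\delta$. Then there exist $h\in X$ and a solution of \eqref{sys}--\eqref{N} on $I$ with
\[
\|h\|_{C^\ell}+\|y\|_{\Y(I)}\le C\delta^\beta,\qquad y(t_1)\in\V,\qquad\|y(t_1)\|_\V\le\delta^{1+\alpha_0}.
\]
\end{proposition}

\begin{proof}
Take $h=h'+h''$ from Proposition \ref{quad}. The first bound follows from \eqref{local}, and $y(t_1)\in\V$ because $h$ vanishes near $t_1$. The difference $y-y^{h''}$ solves \eqref{sys} with data $y_0$, $h'$ and $N(y)$. It is therefore $O(\delta^{2\beta})$ in $\Y(I)$. By Lemma \ref{nonlin},
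\[
\|N(y)-B(y^{h''},y^{h''})\|_{\SSS(I)}\le C\delta^{3\beta}.
\]
By linearity and Theorem \ref{Thm-wp}, $y(t_1)$ differs from $z_0+\mathbf Lh+\mathbf Q(h'',h'')$ by $O(\delta^{3\beta})$ in $\V$. Any positive $\alpha_0<\min(\alpha,3\beta-1)$ has the required property.
\end{proof}

\noindent\textbf{Proof of Theorems \ref{Thm-two} and \ref{Thm-one}.}
We may assume that $y_0\ne0$. Use no control on $(0,t_*)$. By \eqref{local}, $\|y(t_*)\|_\V\le\delta:=C\|y_0\|_\V$. For $i\ge0$ define
\[
\delta^{(i)}=\delta^{(1+\alpha_0)^i},\qquad T_0=t_*,\qquad T_{i+1}=T_i+2|\log\delta^{(i)}|^{-1/4}.
\]
The lengths form a geometric series. So $T_i$ increases to $T_\infty=t_*+C|\log\delta|^{-1/4}$, which lies in $I_*$ if $\delta_0$ is small.

Apply Proposition \ref{step} on $(T_i,T_{i+1})$ with parameter $\delta^{(i)}$, for $i=0,1,\dots$ in turn. This gives $\|y(T_i)\|_\V\le\delta^{(i)}$ for all $i$. When $h_2=0$, the condition $\int_\Omega\psi=0$ is preserved at each step.

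We have $\sum_i(\delta^{(i)})^\beta\le C\delta^\beta$. So the series of the controls converges in $C^\ell$, and its sum is supported in $I_*\times\overline{\Gamma_0}$. The solutions join to an element of $\Y(0,T_\infty)$ that vanishes at $T_\infty$. Extending it by zero to $[T_\infty,T]$ gives \eqref{goal}. \qed

\section{An obstruction with one control}\label{sec-no}

\noindent\textbf{Proof of Theorem \ref{Thm-no}.}
Let $\Omega=B(0,R)$, and in this section put $\rho(x)=R^2-|x|^2$. We assume that $T\le1$ and that $\eta$ is small. The constants below do not depend on $T$, $\eta$ or $\epsilon$.

\smallskip\noindent\textbf{Step 1. A mode that the wetting control does not see.}
Let $\Phi$ and $\tilde\Phi$ be the radial eigenfunctions. They do not vanish on $\partial\Omega$, by uniqueness for the radial ODE, and we normalize them to equal $1$ there. Label them so that $(\tilde\lambda-\lambda)F'''(\bp)>0$. Let $v_*=\tilde\Phi/\tilde\lambda-\Phi/\lambda$. This function has mean zero, and
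\[
\Delta v_*=\Phi-\tilde\Phi=\tfrac12(\tilde\lambda-\lambda)(R-|x|)^2+O(\rho^3),\qquad|\nabla v_*|\le C\rho^3 .
\]
The second bound follows by radial integration of the first. By the resonance condition, $(0,e^{-\lambda\tilde\lambda t}v_*)$ solves \eqref{adj}. Since $\Delta v_*=0$ on $\partial\Omega$, the control $h_1$ drops out of \eqref{dual}:
\begin{equation}\label{drift}
e^{-\lambda\tilde\lambda T}\int_\Omega\psi(T)v_*=\epsilon\|v_*\|^2+\iint_{Q_T}e^{-\lambda\tilde\lambda t}\big(f_3\Delta v_*+\psi\,w\cdot\nabla v_*\big).
\end{equation}
Here $f_3=(\frac12F'''(\bp)+O(\eta))\psi^2$, so that
\begin{equation}\label{coer}
f_3\Delta v_*\ge(c\rho^2-C\rho^6)\psi^2 .
\end{equation}
Set $\mathcal D=\|\rho\psi\|_{L^2(Q_T)}$ and $\mathcal A=\sup_{[0,T]}\|\rho^3\psi\|$.

\smallskip\noindent\textbf{Step 2. A weighted energy estimate.}
Multiply $\psi_t+w\cdot\nabla\psi=\Delta m$ by $\rho^6\psi$ and integrate by parts. There are no boundary terms, and $m=-\Delta\psi+O(|\psi|)$. The transport term is at most $C\|w\|_{L^3}\|\rho\psi\|\|\rho^2\psi\|_{L^6}$. By the Sobolev and Young inequalities,
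\[
\frac d{dt}\|\rho^3\psi\|^2+\|\rho^3\Delta\psi\|^2\le C\|\rho^2\nabla\psi\|^2+C\|\rho\psi\|^2 .
\]
Another integration by parts gives $\|\rho^2\nabla\psi\|^2\le\|\rho^3\Delta\psi\|\|\rho\psi\|+C\|\rho\psi\|^2$. Hence
\begin{equation}\label{A}
\mathcal A\le C(\epsilon+\mathcal D).
\end{equation}

\smallskip\noindent\textbf{Step 3. The velocity.}
Integrate $\psi^2$ against the identity $2R^2=(d+2)\rho-\dv(\rho x)$. This gives $\|\psi\|^2\le C\|\rho\psi\|\|\psi\|_{H^1}$. By interpolation, $\|\psi\|^{5/4}\le C\|\rho\psi\|\|\psi\|_{H^4}^{1/4}$, and so
\[
\|\nabla\psi\|_{L^3}^2\le C\|\psi\|_{H^{3/2}}^2\le C\|\psi\|^{5/4}\|\psi\|_{H^4}^{3/4}\le C\|\rho\psi\|\|\psi\|_{H^4}.
\]
The Stokes semigroup maps $H$ to $H^{3/2}\subset W^{1,3}$ with norm at most $Ct^{-3/4}$. By duality and Duhamel's formula,
\[
\|w(t)\|\le C\int_0^t(t-t')^{-3/4}\big(\|w\|\|w\|_{L^6}+\|\nabla\psi\|_{L^3}^2\big)(t')\,dt' .
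\]
Integration in time gives $\|w\|_{L^1(L^2)}\le C\eta\|w\|_{L^1(L^2)}+C\eta\mathcal D$. For small $\eta$, therefore,
\begin{equation}\label{w}
\|w\|_{L^1(0,T;L^2)}\le C\eta\mathcal D .
\end{equation}

\smallskip\noindent\textbf{Step 4. Conclusion.}
By \eqref{coer}, \eqref{A} and \eqref{w}, the right-hand side of \eqref{drift} is at least
\[
\epsilon\|v_*\|^2+c\mathcal D^2-CT\mathcal A^2-C\eta\mathcal A\mathcal D\ \ge\ \epsilon\|v_*\|^2+c\mathcal D^2-C(T+\eta)(\epsilon^2+\mathcal D^2).
\]
Since $\epsilon\le C\eta$, this is positive when $T$ and $\eta$ are small enough. Thus $\psi(T)\ne0$. \qed

\section{Further remarks and open problems}\label{sec-rem}

\emph{Right contact angles.} In case (A), the hypothesis $g\ne0$ is used to deduce $\nabla v\approx0$ from the vorticity equation. Non-constant trajectories with $g=0$ are covered by Theorem \ref{Thm-two}, but not by Theorem \ref{Thm-one}. We do not know whether the wetting datum alone suffices when the interface meets $\Gamma$ at a right angle.

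\smallskip
\emph{Resonant states.} Theorem \ref{Thm-no} concerns small times and small solutions in a ball. It does not exclude controllability by $h_1$ in large time, through large solutions, or at resonant states in other domains.

\smallskip
\emph{Dimension one.} The term $\sigma_j\cdot\im(\bar a\nabla_\Gamma a)$ in \eqref{exp} needs a direction along the wall. Our argument therefore does not settle the boundary problem for the Cahn--Hilliard--Burgers system of \cite{BDMM}.

\smallskip
\emph{Large data and other models.} All our positive results are local. It is natural to ask whether the same controls can steer large data. A viscosity or mobility that depends on $\phi$, and dynamic contact angle conditions, would change the boundary layer analysis. The non-vanishing of the moments \eqref{mom} would then have to be checked again.

\appendix
\section{Proof of Lemma \ref{ell}}\label{app}

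Let $\xi=e^{\lambda\nu}$ and $U=e^{s\varphi}G$. Then $PU:=e^{s\varphi}(\Delta-z)G=P_1U+P_2U$, where
\[
P_1=\Delta+s^2|\nabla\varphi|^2-\re z,\qquad P_2=-2s\nabla\varphi\cdot\nabla-s\Delta\varphi-i\im z .
\]
Set $\mathcal X=s^3\lambda^4\int_\Omega\xi^3|U|^2$ and $\mathcal Z=s\lambda^2\int_\Omega\xi|\nabla U|^2$. Below, $C$ is independent of $\lambda$, $s$ and $z$. We write $\mathfrak b$ for any boundary integral bounded by $C(\lambda)s^3(1+|z|)\int_{\partial\Omega}e^{2s\varphi}(|G|^2+|\nabla G|^2)$.

Integration by parts gives
\[
\|PU\|^2\ge2\re(P_1U,P_2U)=\int_\Omega4s\nabla^2\varphi(\nabla U,\nabla\overline U)+\int_\Omega\big(4s^3\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-s\Delta^2\varphi\big)|U|^2+\mathfrak b .
\]
We have $\nabla^2\varphi=\lambda^2\xi\nabla\nu\otimes\nabla\nu+\lambda\xi\nabla^2\nu$ and $|\nabla\nu|\ge c$. For large $\lambda$ and $s$, it follows that
\begin{equation}\label{X}
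\mathcal X\le C\|PU\|^2+C\lambda^{-1}\mathcal Z+\mathfrak b .
\end{equation}

Next,
\[
(PU,\xi U)=-\int_\Omega\xi|\nabla U|^2-z\int_\Omega\xi|U|^2+\mathcal R+\mathfrak b,\qquad
|\mathcal R|\le C\int_\Omega\big(s^2\lambda^2\xi^3|U|^2+s\lambda\xi^2|U||\nabla U|\big).
\]
Since $|\re z|\le|\im z|$, we have $|A+zA'|\ge A/\sqrt2$ for all $A,A'\ge0$. Multiplying by $s\lambda^2$, we obtain
\[
\mathcal Z\le C\big(\|PU\|^2+\mathcal X+\sqrt{\mathcal X\mathcal Z}\big)+\mathfrak b,\qquad\text{and so}\qquad\mathcal Z\le C(\|PU\|^2+\mathcal X)+\mathfrak b .
\]
Insert this in \eqref{X} and fix $\lambda$ large. Then $\mathcal X+\mathcal Z\le C\|PU\|^2+\mathfrak b$. Since $e^{s\varphi}\nabla G=\nabla U-sU\nabla\varphi$, the lemma follows. \qed

\end{document}
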